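\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,algorithm,algorithmic,booktabs,cite}
\newtheorem{assumption}{\textbf{Assumption}}
\newtheorem{definition}{\textbf{Definition}}
\newtheorem{lemma}{\textbf{Lemma}}
\newtheorem{theorem}{\textbf{Theorem}}
\newtheorem{proposition}{\textbf{Proposition}}
\newtheorem{remark}{\textbf{Remark}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{The Communication Complexity of Deterministic\\ Sparse and Adaptive Distributed Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Top-$k$ sparsification shortens the messages that workers upload, and lazy aggregation skips some of them. Both mechanisms are deterministic, and methods such as SASG combine them so that their savings may multiply. We determine how much any deterministic mechanism can save in the worst case. Suppose that $M$ workers hold $L$-smooth functions on $\R^d$ and seek an $\epsilon$-stationary point of the average, whose initial gap is $\Delta$. In high dimension, every deterministic protocol needs $\Omega(ML\Delta/\epsilon^2)$ uploads and $\Omega(MdL\Delta/\epsilon^2)$ uplink bits, time stamps included. This holds even when workers know their entire functions and when computation, broadcast and silence are free. Quantized gradient descent is therefore optimal up to constants in both measures, whereas randomized methods need up to $\sqrt M$ times fewer uploads. For unequal smoothness constants $L_m$, we show that lazy aggregation with thresholds proportional to $\sqrt{L_m}$ and no sparsification is optimal up to a factor $O(\log^2M)$ and an additive term. The lower bound hides each step of a long descent path in the support of the average gradient, about which no single worker has any information.
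\end{abstract}

\section{Introduction}

\IEEEPARstart{T}{raining} a model on data held by $M$ workers leads to the problem
\begin{equation}\label{eq:problem}
\min_{\omega\in\R^d}\ F(\omega):=\frac1M\sum_{m=1}^M f_m(\omega),
\end{equation}
where $f_m$ is the smooth, possibly nonconvex, expected loss of worker $m$. The usual goal is an $\epsilon$-stationary point, meaning $\|\nabla F(\omega)\|\le\epsilon$. If $F$ is $L$-smooth and $F(0)-\inf F\le\Delta$, gradient descent reaches such a point in $O(K)$ iterations, where
\[
K:=L\Delta/\epsilon^2 .
\]
With a parameter server, this takes $O(MK)$ uploads of $d$ numbers each.

There are two standard ways to reduce this traffic. Top-$k$ sparsification with error feedback \cite{aji,stich} replaces $d$ numbers by $k$. Lazy aggregation \cite{lag,lasg} lets a worker stay silent while its gradient changes little. Deng, Li, Sun and Lu \cite{sasg} combine the two in SASG, which transmits $k\sum_t|\cM^t|$ numbers, where $\cM^t$ is the set of workers that upload at iteration $t$. Their experiments show large savings. Their theory bounds the number of iterations, but gives no bound on $\sum_t|\cM^t|$ beyond the trivial one. The guarantees for related methods \cite{ef21,3pc} also do not improve on the total $MdK$ in the worst case.

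The methods that do improve on it choose workers or coordinates at random \cite{spider,page,marina}. SASG deliberately uses a deterministic sparsifier, and its skipping rule is deterministic as well. This leaves a basic question: \emph{can any deterministic rule for what to upload and when to upload it be guaranteed to communicate less than gradient descent?}

For equally smooth workers in high dimension, the answer is no. For unequally smooth workers, skipping helps by an amount that we identify, and sparsification adds essentially nothing to it.

\smallskip
\noindent\textbf{Contributions.}
As in \cite{sasg}, only worker-to-server communication is charged. We place no restriction on compressors, skipping rules, local steps or memory.
\begin{itemize}
\item We prove that every deterministic protocol needs $\Omega(MK)$ uploads and $\Omega(MdK)$ bits on a single instance, once $d$ exceeds $K$ by a logarithmic factor (Theorem \ref{thm:lower}). Both bounds are tight up to constants. Shorter messages force proportionally more uploads, while longer messages, even full Hessians, do not allow fewer.
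\item For every profile of smoothness constants, we give a lazy method that is optimal among deterministic protocols up to a factor $O(\log^2M)$ and the cost of $O(M+K)$ uploads (Theorems \ref{thm:upper} and \ref{thm:profile}).
\item As a consequence, deterministic and randomized protocols are separated by a factor of order $\min\{\sqrt M,K\}$.
\end{itemize}

\noindent\textbf{Notation.}
We write $[n]=\{1,\dots,n\}$, $\|\cdot\|$ for the Euclidean or operator norm, and $\odot$ for the entrywise product. The letters $c$ and $C$, with or without subscripts, denote positive absolute constants, which we do not optimize. The density of a subset of a finite set is its relative size.

\section{Related work}

\subsection{Communication bit reduction}
Error feedback makes top-$k$ sparsification convergent \cite{stich}. EF21 \cite{ef21} needs $O(Kd/k)$ iterations, which gives the same total as gradient descent. Later work improves the dependence on the smoothness constants \cite{reloaded}, obtains savings when features are rare \cite{rare}, and gives tight analyses of particular error-feedback algorithms \cite{tight}. With independent random compressors, MARINA \cite{marina} saves a factor of up to $\sqrt M$.

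Huang et al.\ \cite{huang} prove lower bounds for zero-respecting algorithms that must work with a worst-case compressor from a given class. Such bounds do not exclude a well-chosen compressor. For arbitrary messages, the convex lower bounds of Tsitsiklis and Luo \cite{tl} and of Korhonen and Alistarh \cite{ka} grow only logarithmically with $1/\epsilon$. Babichenko, Dobzinski and Nisan \cite{bdn} and Babichenko and Rubinstein \cite{br} prove communication lower bounds for local search and potential games by hiding a path in a jointly held potential. We use the same general strategy, but we must make each unit of descent cost $\Omega(Md)$ bits.

\subsection{Communication round reduction}
LAG \cite{lag} introduced lazy aggregation and showed that workers with small smoothness constants upload rarely. LASG \cite{lasg} adapts it to stochastic gradients. LAQ \cite{laq}, SASG \cite{sasg} and CLAG \cite{3pc} combine it with compression. Our algorithm is a variant of LAQ with thresholds chosen to match the lower bound.

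The closest lower bounds concern a server that polls one component oracle at a time. There, deterministic algorithms gain nothing from the finite-sum structure, both for convex problems \cite{ws} and for nonconvex ones \cite{ekz}. The randomized nonconvex complexity is $\Theta(M+\sqrt MK)$ \cite{spider,page,peng}. These results do not cover lazy aggregation, in which every worker examines its function for free and decides whether to speak. They also do not count bits.

Our proof borrows several ideas. Chain-shaped hard functions come from \cite{carmon}, and smooth selection of the last active link from \cite{arjevani}. The phases follow pointer-chasing arguments \cite{nw}. Lemma \ref{lem:plant} is a form of Razborov's corruption lemma \cite{razborov}, proved with the conditioning of \cite{bjks}. The use of Hamming isoperimetry in Lemma \ref{lem:steer} is related to the hitting distributions of \cite{cklm}.

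\section{Algorithm development}

This section explains the obstacles, defines the class of protocols, and presents a nearly optimal member of that class.

\subsection{Motivation and challenges}
A lower bound for all protocols faces two difficulties. 1) A worker knows its whole function, so on the usual hard instances it could simply upload the solution. 2) A candidate solution can be checked in one round, so the cost of $K$ rounds must come from the search itself.

The key observation is as follows. Take a uniformly random $\sigma\in\{\pm1\}^n$ and any $b\in\{0,1\}^n$. Give half of the workers the vector $\sigma$, and give the other half $\sigma\odot(2b-\mathbf 1)$. The average is $\sigma\odot b$, whose support is $b$, yet each worker's vector is uniform whatever $b$ is.

If the vectors have this form only approximately and on average, a few randomly chosen workers still reveal $b$ approximately. Against a deterministic protocol, however, an adversary can postpone the choice of $b$ until $\Omega(Mn)$ bits have been sent. We let $b$ name the next node on a descent path, and we use set disjointness to prevent jumps to later nodes.

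\subsection{Sparse and adaptive protocols}

\begin{definition}\label{def:protocol}
A \emph{deterministic protocol} with horizon $T$ and message limit $B$ runs for at most $T$ iterations. In each iteration the workers take turns. On its turn, worker $m$ either stays silent or uploads a nonempty string of at most $B$ bits. Its action is an arbitrary function of $f_m$ and of the \emph{transcript}, which lists all earlier actions of all workers. At the end, the server outputs at most $T$ points determined by the transcript.

The protocol is \emph{correct} on a class of instances if, on each of them, some output is $\epsilon$-stationary. With $\tau:=\log_2(T+1)$, a run whose uploads have lengths $b_1,b_2,\dots$ has
\begin{equation}\label{eq:cost}
\mathrm{cost}:=\sum_i\min\{b_i+\tau,\ d\}.
\end{equation}
\end{definition}

The server has no input, so a public transcript accounts for every possible broadcast. The term $\tau$ is a time stamp, included because the timing of an upload carries information. Allowing a list of outputs covers guarantees on the best or the average gradient norm along the iterates.

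The cost is at most the number of bits sent with time stamps, and at most $d$ times the number of uploads. A lower bound on it therefore bounds both quantities.

With exact gradients and finite-precision messages, LAG, LASG, LAQ and SASG are deterministic protocols, as are EF21 and CLAG with top-$k$. Exact gradients satisfy every bounded-variance assumption. Our lower bounds thus also limit the worst-case guarantees of these methods in the stochastic setting.

\subsection{Lazy aggregation with square-root thresholds}
Let $f_m$ be $L_m$-smooth with $L_1\ge\dots\ge L_M>0$, and define
\begin{equation}\label{eq:psi}
\Psi:=\min_{0\le r\le M}\Big\{rL+\frac1M\Big(\sum_{m>r}\sqrt{L_m}\Big)^2\Big\}\ \le\ ML .
\end{equation}
For a minimizing $r$, set
\begin{equation}\label{eq:theta}
\theta_m:=\frac{\epsilon}{16}\quad(m\le r),\qquad
\theta_m:=\frac{\epsilon}{16}\cdot\frac{M\sqrt{L_m}}{\sum_{l>r}\sqrt{L_l}}\quad(m>r).
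\end{equation}
Algorithm \ref{alg:lazy} uses $\theta_m$ both to decide when worker $m$ uploads and to set the precision of the upload. Table \ref{tab:compare} compares the resulting bounds when all smoothness constants are equal.

\begin{algorithm}[t]
\caption{Lazy aggregation with square-root thresholds.}\label{alg:lazy}
\textbf{Initialize}: $\omega^0=0$, and $g_m=0$ at worker $m$ and at the server.
\begin{algorithmic}[1]
\FOR{$t=0,1,\dots$}
\STATE The server sends $\omega^t$ to the workers.
\FOR{each worker $m$ such that $t=0$ or $\|\nabla f_m(\omega^t)-g_m\|>2\theta_m$}
\STATE Round $\nabla f_m(\omega^t)$ to a nearest point $g_m'$ of the grid $(2\theta_m/\sqrt d)\mathbb Z^d$.
\STATE Upload the integer coordinates of $g_m'-g_m$. Both sides set $g_m=g_m'$.
\ENDFOR
\STATE Let $g=\frac1M\sum_m g_m$. If $\|g\|\le3\epsilon/4$, output $\omega^t$ and stop.
\STATE Set $\omega^{t+1}=\omega^t-\frac{\epsilon}{2L}\,g/\|g\|$.
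\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{table}[t]
\centering
\caption{Worst-case communication when $L_m=L$ for all $m$.}\label{tab:compare}
\begin{tabular}{lccc}
\toprule
Method & Deterministic? & \# Uploads & Size of an upload\\
\midrule
Gradient descent & yes & $O(MK)$ & $d$ numbers\\
EF21 with top-$k$ \cite{ef21} & yes & $O(MKd/k)$ & $k$ numbers and indices\\
Algorithm \ref{alg:lazy} & yes & $O(MK)$ & $O(d)$ bits after the first\\
Every protocol (Theorem \ref{thm:lower}) & yes & $\Omega(MK\max\{1,d/B\})$ & at most $B$ bits, $B\ge\tau$\\
SPIDER, PAGE \cite{spider,page} & no & $O(M+\sqrt MK)$ & $d$ numbers\\
\bottomrule
\end{tabular}
\end{table}

\section{Theoretical analysis}

We first construct the hard functions and locate their stationary points (Lemmas \ref{lem:regular} and \ref{lem:stationary}). Three counting statements (Lemmas \ref{lem:plant}--\ref{lem:steer}) then let an adversary extend the hidden path while the protocol runs. All proofs are in Section \ref{sec:proofs}.

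\subsection{Assumptions}
Correctness refers to the class of all instances that satisfy the following conditions. The parameters are known to everyone.

\begin{assumption}[Smoothness]
Each $\nabla f_m$ is $L_m$-Lipschitz, and $\nabla F$ is $L$-Lipschitz.
\end{assumption}
\begin{assumption}[Initial gap]
$F(0)-\inf F\le\Delta$.
\end{assumption}
\begin{assumption}[Gradient boundedness]
$\|\nabla f_m(\omega)\|\le G$ for all $m$ and $\omega$.
\end{assumption}

\subsection{Technical lemmas}\label{sec:lemmas}

\noindent\textbf{Nodes and coordinates.}
Fix integers $1\le J\le N$ with $N\ge2$. Let $q=\lceil256\ln N\rceil$, suppose that $Jq\le d/2$, and put $n=d-Jq$. Write
\[
\omega=(y,z_1,\dots,z_J),\qquad y\in\R^n,\quad z_j\in\R^q .
\]
The set of \emph{nodes} is $\cN=[J]\times[N]$, and node $(j,p)$ lies in \emph{layer} $j$. We add a root $a_0$ in layer $0$ and set $\cN_0=\cN\cup\{a_0\}$.

Choose unit vectors $e_1,\dots,e_N\in\R^q$ with pairwise inner products at most $1/8$. Choose codewords $b_a\in\{0,1\}^n$, $a\in\cN$, with pairwise Hamming distances at least $n/4$. Both families exist by a union bound. Indeed, by Hoeffding's inequality, a pair of normalized random sign vectors fails with probability at most $e^{-q/128}$, and a pair of random words with probability at most $e^{-n/8}$.

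\smallskip
\noindent\textbf{Scalar functions.}
Fix three smooth nondecreasing functions whose derivatives have compact support:
\begin{itemize}
\item $\beta$ equals $0$ on $(-\infty,1]$ and $1$ on $[2,\infty)$;
\item $\Phi$ equals $0$ on $(-\infty,0]$, and $\Phi'\ge1$ on $[1,80]$;
\item $\varphi$ is odd, $0\le\varphi'\le1$, $\varphi'=1$ on $[-40,40]$, and $\varphi'=0$ outside $(-80,80)$.
\end{itemize}
Thus $|\varphi|\le80$. Let $U(u)=\int_0^u\varphi\ge0$ and $\nu(z)=\sqrt{1+\|z\|^2}$.

\smallskip
\noindent\textbf{Selecting and decoding a node.}
For $a=(j,p)\in\cN$ define
\[
t_a=\ip{e_p}{z_j}-\tfrac34\nu(z_j),\qquad
o_j=\sum_{p'\in[N]}\beta(t_{(j,p')}),\qquad
\chi_a=\beta(t_a)\prod_{l>j}(1-o_l),
\]
and let $\chi_{a_0}=\prod_{l\ge1}(1-o_l)$. The weights $\chi_a$ select the active node in the last active layer. Since $\|e_p+e_{p'}\|\le3/2$ for $p\ne p'$, distinct nodes of one layer satisfy $t_a+t_{a'}<0$. Also $\|\nabla\nu\|\le1$. Hence
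\begin{equation}\label{eq:cones}
\text{at most one node per layer has }t_a\ge0,\qquad\text{and}\qquad \ip{e_p}{\nabla_{z_j}t_{(j,p)}}\ge\tfrac14 .
\end{equation}

Next define $s=s(y)\in\R^n$ by $s_i=\varphi(\sqrt n\,y_i)$, and put
\[
\delta_a=\tfrac1n\|s\odot s-b_a\|^2,\qquad \Lambda_a=1-\beta(64\delta_a).
\]
The weight $\Lambda_a$ detects whether the magnitudes of $s$ spell the codeword $b_a$. It equals $1$ when $\delta_a\le1/64$ and vanishes when $\delta_a\ge1/32$. Since $\sqrt{\delta_a}+\sqrt{\delta_{a'}}\ge1/2$ for $a\ne a'$,
\begin{equation}\label{eq:codes}
\text{at most one node has }\delta_a\le1/32 .
\end{equation}

\begin{definition}[Hard instances]\label{def:hard}
Let $M\ge15$ and $h=\lfloor M/4\rfloor\ge M/5$. Take disjoint groups $\cM_1,\dots,\cM_4$ of $h$ workers each. An \emph{input} consists of two sets $A,A'\subseteq\cN$ and a \emph{table} $v_m:\cN_0\to\{\pm1\}^n$ for each $m\in\cM_1\cup\cM_2$. Let $\bar v$ be the average of these $2h$ tables, and put
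\[
w_a=3-2\cdot\mathbf 1_A(a)-2\cdot\mathbf 1_{A'}(a),\qquad
Q_v=\frac1n\sum_{a\in\cN_0}\chi_a\ip{v(a)}{s},\qquad
E=\sum_{a=(j,p)\in\cN}\Lambda_a\,\varphi(\ip{e_p}{z_j}).
\]
For $\eta\in(0,1]$, define
\begin{equation}\label{eq:H}
H=\sum_{a\in\cN}w_a\Phi(t_a)
+\eta\Big(\frac1n\sum_{i=1}^nU(\sqrt n\,y_i)-Q_{\bar v}\Big)
+\eta^2\Big(\frac34\sum_{j=1}^J\nu(z_j)-E\Big).
\end{equation}
The unscaled local functions $\tilde f_m$ are assigned as follows.
\begin{itemize}
\item A worker $m\in\cM_1\cup\cM_2$ holds $-\frac\eta2Q_{v_m}$.
\item A worker in $\cM_3$ holds $-2\sum_{a\in A}\Phi(t_a)$.
\item A worker in $\cM_4$ holds $-2\sum_{a\in A'}\Phi(t_a)$ plus all terms of $H$ that do not depend on the input.
\item Any remaining worker holds $0$.
\end{itemize}
Then $\sum_m\tilde f_m=hH$.
\end{definition}

The first term of \eqref{eq:H} attracts $z_j$ to nodes in $A\cap A'$, where $w_a=-1$, and repels it from all other nodes, where $w_a\ge1$. The second term loads the average table entry of the selected node into $y$. The third pushes a block $z_j$ toward the node that $y$ names.

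\begin{lemma}\label{lem:regular}
There is an absolute constant $C_1$ such that, for every input and every $\eta\in(0,1]$, each $\tilde f_m$ is $C_1$-smooth, $\|\nabla\tilde f_m\|\le C_1\sqrt J$, and $H(0)-\inf H\le C_1J$. Moreover, $\|\nabla Q_{\bar v}\|\le C_1$ and $\|\nabla E\|\le C_1$.
\end{lemma}

We say that an input \emph{has the path} $a_1,\dots,a_J$ if $a_j$ lies in layer $j$, $A\cap A'=\{a_1,\dots,a_J\}$, and for each $j\in[J]$ there is $\sigma_j\in\{\pm1\}^n$ with
\begin{equation}\label{eq:pointer}
\|\bar v(a_{j-1})-\sigma_j\odot b_{a_j}\|\le10^{-3}\sqrt n .
\end{equation}
Table entries off the path are arbitrary.

\begin{lemma}\label{lem:stationary}
There is an absolute constant $\eta>0$ with the following property. If the input has the path $a_1,\dots,a_J$ and $\|\nabla H(\omega)\|\le\eta^2/8$, then $t_{a_J}(\omega)>0$.
\end{lemma}

We fix this $\eta$. For $P\subseteq\cN$, let $\mu_P$ be the following law of $(A,A')$. The nodes of $P$ belong to both sets. Independently for every other node, a fair coin chooses one of the two sets as its \emph{owner}, and a second fair coin decides whether the node is put into that set. Thus $A\cap A'=P$ always. A \emph{rectangle} is a product $\cA\times\cA'$ of two families of subsets of $\cN$.

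\begin{lemma}\label{lem:plant}
If a rectangle $\cR$ has $\mu_P(\cR)\ge2^{-D}$, then $\mu_{P\cup\{a\}}(\cR)\ge\frac12\mu_P(\cR)$ for all but at most $200D$ nodes $a\notin P$.
\end{lemma}

A nonempty set of tables is \emph{flat at $a$} if no value of $v(a)$ occurs in more than a fraction $2^{4-n}$ of its members.

\begin{lemma}\label{lem:flat}
Let $\cV$ be a set of tables of density at least $2^{-D}$. For all but at most $2D$ nodes $a$, some subset of $\cV$ of size at least $|\cV|/2$ is flat at $a$.
\end{lemma}

\begin{lemma}\label{lem:steer}
Let $\cV^0$ be flat at $a$, and let $\cV\subseteq\cV^0$ satisfy $|\cV|\ge2^{-\kappa}|\cV^0|$. There is a map $\pi:\{\pm1\}^n\to\{\pm1\}^n$ such that, for every $\zeta$, at least $2^{-n-1}|\cV|$ tables in $\cV$ have $v(a)=\pi(\zeta)$, and, for uniformly random $\zeta$,
\[
\E\|\pi(\zeta)-\zeta\|^2\le4n\sqrt{\min\{1,(\kappa+5)/n\}} .
\]
\end{lemma}

\subsection{Main results}

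\begin{theorem}\label{thm:lower}
There are absolute constants $c,C>0$ such that the following holds. Let $L_m=L$ for all $m$, $G\ge\sqrt{L\Delta}$, $M\ge C$, $K\ge C$, and
\begin{equation}\label{eq:dimension}
d\ge CK\log_2(MdBT).
\end{equation}
Every correct deterministic protocol with horizon $T$ and message limit $B$ has an instance on which
\[
\mathrm{cost}\ \ge\ c\,Md\,\frac{L\Delta}{\epsilon^2}.
\]
On that instance it makes at least $cMK\max\{1,d/(B+\tau)\}$ uploads.
\end{theorem}

\begin{theorem}\label{thm:upper}
Algorithm \ref{alg:lazy} outputs an $\epsilon$-stationary point within $8K+1$ iterations. It makes at most $M+64\Psi\Delta/\epsilon^2$ uploads, so its cost is at most $d(M+64\Psi\Delta/\epsilon^2)$. If $L_m=L$ for all $m$, each worker's first upload has $O(d\log(2+G/\epsilon))$ bits and every later upload has $O(d)$ bits.
\end{theorem}

Since $\Psi\le ML$, the optimal cost in the setting of Theorem \ref{thm:lower} is $\Theta(MdK)$ whenever $T$ and $B$ are large enough to run Algorithm \ref{alg:lazy}. The next theorem shows that $\Psi$ is also the right quantity for unequal workers.

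\begin{theorem}\label{thm:profile}
Let $L$ and $L_1\ge\dots\ge L_M>0$ be arbitrary. Suppose that $G\ge M\sqrt{L\Delta}$, $M\ge C$, and \eqref{eq:dimension} holds. For an absolute constant $c'>0$, every correct deterministic protocol has an instance on which
\[
\mathrm{cost}+d(M+K)\ \ge\ \frac{c'}{\ln^2M}\cdot\frac{d\,\Psi\Delta}{\epsilon^2}.
\]
\end{theorem}

Determinism is essential to these bounds. The following statement is the known SPIDER bound \cite{spider} with rounded messages. We include a proof so that the separation holds within one model.

\begin{proposition}\label{prop:random}
Let $L_m=L$ for all $m$. With shared randomness, a protocol can be correct with probability at least $2/3$ on each instance, using $O(M+\sqrt MK)$ uploads and hence cost $O(d(M+\sqrt MK))$.
\end{proposition}

\begin{remark}
An upload of SASG consists of $k$ single-precision numbers and their indices. In the setting of Theorem \ref{thm:lower}, any choice of sparsity, step sizes, thresholds and maximum delay that guarantees an $\epsilon$-stationary iterate must therefore have
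\[
k\sum_t|\cM^t|=\Omega\big(MdK/\log(dT)\big)
\]
on some instance. The savings observed in \cite{sasg} cannot be derived from smoothness, bounded gradients and bounded variance alone. They must rely on further structure in the losses, or on randomness that the data sampling actually supplies.
\end{remark}

\begin{remark}
Condition \eqref{eq:dimension} allows messages and horizons of size $2^{\Omega(d/K)}$. Some limit on message length is necessary, since otherwise each worker could describe its function in one upload. The dependence on $K$ is within a logarithm of the dimension used in the classical deterministic oracle bound \cite{carmon}.
\end{remark}

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Lemma \ref{lem:regular}}
In this proof, ``bounded'' means bounded by an absolute constant.

The first two derivatives of $\nu$ and $t_a$ are bounded. By \eqref{eq:cones}, near any point at most one node per layer contributes to a sum of terms $\Phi(t_a)$. Such a sum with bounded coefficients therefore has value $O(J)$, gradient norm $O(\sqrt J)$, and a bounded block-diagonal Hessian. The same derivative bounds hold for $\sum_j\nu(z_j)$.

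Consider a function $\frac1n\sum_i\psi_i(\sqrt n\,y_i)$ with bounded $\psi_i'$ and $\psi_i''$. Its gradient has entries $O(1/\sqrt n)$ and its Hessian is diagonal with bounded entries, so both have bounded norm. This applies to the term containing $U$, to $\delta_a$, and to $\ip{v(a)}{s}/n$. By \eqref{eq:codes}, $E$ locally consists of at most one term. Hence $E$ and its first two derivatives are bounded.

It remains to treat $Q_v$, where $v$ has entries in $[-1,1]^n$. By \eqref{eq:cones}, locally
\[
Q_v=\sum_{j=0}^J o_j\prod_{l>j}(1-o_l)\,\ell_j(y),\qquad o_0:=1,
\]
where each $\ell_j$ is bounded together with its first two derivatives. Toss independent coins with success probabilities $o_0,\dots,o_J$. Then $Q_v=\E\,\ell_I(y)$, where $I$ is the index of the last success. So $Q_v$, $\nabla_yQ_v$ and $\nabla_y^2Q_v$ are bounded.

Write $\partial_j$ for the derivative in $o_j$, $j\ge1$. The expression is multilinear in $o$, and coin $j$ is irrelevant once a later coin succeeds. Therefore $\partial_j^2Q_v=0$ and, for $j<i$,
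\[
|\partial_jQ_v|+\|\partial_j\nabla_yQ_v\|\le C\prod_{l>j}(1-o_l),\qquad
|\partial_j\partial_iQ_v|\le C\prod_{l>j,\ l\ne i}(1-o_l).
\]
Since $\beta\ge0$ has a bounded second derivative, $(\beta')^2\le C\beta$. Hence $\|\nabla o_j\|^2\le Co_j$.

By the chain rule, $\|\nabla_zQ_v\|^2$ and the squared Frobenius norm of the mixed $(y,z)$ Hessian block are at most a constant times
\[
\sum_jo_j\prod_{l>j}(1-o_l)\le1 .
\]
The off-diagonal $(z_j,z_i)$ blocks have total squared Frobenius norm at most a constant times
\[
\sum_{j<i}o_jo_i\prod_{l>j,\ l\ne i}(1-o_l)\le1 ,
\]
because each summand is the probability that $j$ and $i$ are the last two successes. The diagonal blocks $\partial_jQ_v\,\nabla^2o_j$ are bounded. Thus $Q_v$ has bounded gradient and Hessian.

Finally, $H(0)=\frac34\eta^2J$, and $H\ge-CJ$ because $U$ and $\nu$ are nonnegative. \hfill$\blacksquare$

\subsection{Proof of Lemma \ref{lem:stationary}}
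Suppose that $\|\nabla H(\omega)\|\le\eta^2/8$ and $t_{a_J}(\omega)\le0$. We reach a contradiction when $\eta$ is small enough.

\emph{Step 1: no node has $t_a\in[1,80]$.}
If $a=(j,p)$ did, then \eqref{eq:cones}, $|w_a|\ge1$ and Lemma \ref{lem:regular} would give $\|\nabla_{z_j}H\|\ge\frac14-C\eta>\eta^2/8$.

Consequently, all $\beta(t_a)$ and $\chi_a$ are constant near $\omega$, with values in $\{0,1\}$. For every $j$,
\begin{equation}\label{eq:gradz}
\nabla_{z_j}H=\sum_pw_{(j,p)}\Phi'(t_{(j,p)})\nabla_{z_j}t_{(j,p)}
+\eta^2\Big(\frac{3z_j}{4\nu(z_j)}-\sum_p\Lambda_{(j,p)}\,\varphi'(\ip{e_p}{z_j})\,e_p\Big),
\end{equation}
and each sum has at most one nonzero term.

\emph{Step 2: nodes off the path.}
We claim that no node $a=(j,p)$ off the path satisfies
\begin{equation}\label{eq:false}
t_a>0\qquad\text{and}\qquad\Lambda_a\,\varphi'(\ip{e_p}{z_j})=0 .
\end{equation}
Suppose one does, and take the inner product of \eqref{eq:gradz} with $e_p$. The first sum contributes a nonnegative amount, by $w_a\ge1$ and \eqref{eq:cones}. The condition $t_a>0$ gives $\ip{e_p}{z_j}/\nu(z_j)>3/4$. The last sum is a multiple in $[0,1]$ of some $e_{p'}$ with $p'\ne p$. Hence
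\[
\ip{e_p}{\nabla_{z_j}H}\ge\eta^2\big(\tfrac9{16}-\tfrac18\big)>\eta^2/8,
\]
which proves the claim.

If $t_a>80$, then $\ip{e_p}{z_j}>80$ and \eqref{eq:false} holds. Together with Step 1, this shows that only path nodes can have $t_a\ge1$.

\emph{Step 3: $y$ names the next path node.}
Let $j-1$ be the last layer containing a node with $t_a\ge1$, or $0$ if there is none. Then $j\le J$, $\chi_{a_{j-1}}=1$, and all other $\chi_a$ vanish. Put $u_i=\sqrt n\,y_i$ and $v=\bar v(a_{j-1})\in[-1,1]^n$. We have
\[
\nabla_yH=\frac{\eta}{\sqrt n}\big(\varphi(u_i)-v_i\varphi'(u_i)\big)_{i\in[n]}-\eta^2\nabla_yE .
\]
In each coordinate, either $\varphi'(u_i)=1$ or $|\varphi(u_i)|\ge40$. In both cases $|\varphi(u_i)-v_i|\le2|\varphi(u_i)-v_i\varphi'(u_i)|$. It follows that $\|s-v\|\le C\eta\sqrt n$.

Let $x=\sigma_j\odot b_{a_j}$. Then $x\odot x=b_{a_j}$ and $|s_i^2-x_i^2|\le81|s_i-x_i|$. By \eqref{eq:pointer},
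\[
\sqrt{\delta_{a_j}}\le81\,(C\eta+10^{-3})\le\tfrac18
\]
for small $\eta$. Thus $\Lambda_{a_j}=1$, and all other $\Lambda_a$ vanish.

\emph{Step 4: block $j$ is not stationary.}
By Steps 2 and 3, every node of layer $j$ other than $a_j$ has $t_a\le0$. Write $a_j=(j,p)$, $e=e_p$, $z=z_j$ and $\phi=\Phi'(t_{a_j})\ge0$. Since $w_{a_j}=-1$, equation \eqref{eq:gradz} becomes
\[
\nabla_{z_j}H=(\eta^2+\phi)\frac{3z}{4\nu(z)}-\big(\eta^2\varphi'(\ip ez)+\phi\big)e .
\]
If $\|z\|\le40$, then $\varphi'(\ip ez)=1$ and this vector has norm at least $\eta^2/4$.

If $\|z\|>40$, then $t_{a_j}<1$ gives $\ip ez<1+\frac34(1+\|z\|)\le\frac45\|z\|$. The unit vector $z/\|z\|$ is then at distance at least $3/5$ from the ray of nonnegative multiples of $e$. So the norm is at least $\eta^2\cdot\frac34\cdot\frac{40}{41}\cdot\frac35>\eta^2/4$.

Both cases contradict $\|\nabla H(\omega)\|\le\eta^2/8$. \hfill$\blacksquare$

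\subsection{Proof of Lemma \ref{lem:plant}}
Write $\cR=\cA\times\cA'$ and $\mu=\mu_P(\cR)$. Let $O$ be the vector of owners, and let $X_a\in\{0,1\}$ be the second coin of node $a$.

Fix $a\notin P$ and condition on the owners of the other nodes. Then $A\setminus\{a\}$ and $A'\setminus\{a\}$ are independent. Let $\alpha_0$ and $\alpha_1$ be the conditional probabilities that $A\setminus\{a\}\in\cA$ and that $A\cup\{a\}\in\cA$. Define $\alpha_0',\alpha_1'$ in the same way for $A'$. Then
\[
\mu=\E\big[\tfrac12\alpha_0\alpha_0'+\tfrac14\alpha_1\alpha_0'+\tfrac14\alpha_0\alpha_1'\big],\qquad
\mu_{P\cup\{a\}}(\cR)=\E[\alpha_1\alpha_1'].
\]
Set $\varepsilon_a=\E\big[|\alpha_1-\alpha_0|\alpha_0'+\alpha_0|\alpha_1'-\alpha_0'|\big]$. The first identity gives $\E[\alpha_0\alpha_0']\ge\mu-\varepsilon_a/4$. Also,
\[
\alpha_1\alpha_1'\ge\min\{\alpha_0,\alpha_1\}\min\{\alpha_0',\alpha_1'\}
\ge\alpha_0\alpha_0'-|\alpha_1-\alpha_0|\alpha_0'-\alpha_0|\alpha_1'-\alpha_0'| .
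\]
Hence
\begin{equation}\label{eq:plant}
\mu_{P\cup\{a\}}(\cR)\ge\mu-\tfrac54\varepsilon_a .
\end{equation}

Let $\rho_a(O)=|2\Pr(X_a=1\mid O,\cR)-1|$. Summing over the two possible owners of $a$ gives $\E[\rho_a\mid\cR]=\varepsilon_a/(4\mu)$. Given $O$ and $\cR$, the vector $X$ is uniform on a set of density $\Pr(\cR\mid O)$. Subadditivity of entropy and Pinsker's inequality give
\[
\tfrac12\sum_{a\notin P}\rho_a(O)^2\le\ln\frac1{\Pr(\cR\mid O)} .
\]
Take expectations given $\cR$. Since $\E[1/\Pr(\cR\mid O)\mid\cR]\le1/\mu$, Jensen's inequality on both sides yields
\[
\sum_{a\notin P}\Big(\frac{\varepsilon_a}{4\mu}\Big)^2\le2\ln\frac1\mu\le2D .
\]
So at most $200D$ nodes have $\varepsilon_a>2\mu/5$. For all other nodes, \eqref{eq:plant} gives the claim. \hfill$\blacksquare$

\subsection{Proof of Lemma \ref{lem:flat}}
Draw $v$ uniformly from $\cV$. Call a value \emph{heavy at $a$} if $v(a)$ takes it with probability more than $2^{3-n}$. There are at most $2^{n-3}$ heavy values. If their total probability is at least $1/2$, then the entropy of $v(a)$ is at most $1+\frac12(n-3)+\frac12n=n-\frac12$ bits.

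The entropy of $v$ is at least $n|\cN_0|-D$. By subadditivity, this case occurs at no more than $2D$ nodes. At any other node, deleting the tables with a heavy value keeps at least half of $\cV$ and leaves a flat set. \hfill$\blacksquare$

\subsection{Proof of Lemma \ref{lem:steer}}
Let $S$ be the set of values taken at $a$ by at least $2^{-n-1}|\cV|$ tables of $\cV$. These values account for at least $|\cV|/2\ge2^{-\kappa-1}|\cV^0|$ tables. By flatness, each accounts for at most $2^{4-n}|\cV^0|$ tables. So $S$ has density at least $2^{-\kappa-5}$ in $\{\pm1\}^n$.

Let $\pi(\zeta)$ be a nearest point of $S$, and let $Y$ be its Hamming distance from $\zeta$. Changing one coordinate of $\zeta$ changes $Y$ by at most $1$. The bounded differences inequality \cite{mcd} therefore gives $\Pr(Y\le\E Y-u)\le e^{-2u^2/n}$ for $u\ge0$. With $u=\E Y$, we obtain
\[
2^{-\kappa-5}\le\Pr(Y=0)\le e^{-2(\E Y)^2/n}.
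\]
Thus $\E Y\le\min\{n,\sqrt{n(\kappa+5)}\}$. Finally, $\|\pi(\zeta)-\zeta\|^2=4Y$. \hfill$\blacksquare$

\subsection{Proof of Theorem \ref{thm:lower}}

\emph{Parameters and scaling.}
Set $J=\lfloor c_1K\rfloor$ for a small constant $c_1\le1$, and let
\[
D=\big\lceil M\big(2+T(2B+\tau)\big)+d(d+2)\big\rceil,\qquad N=500MD .
\]
Then $q=O(\log(MdBT))$. When $C$ is large, $J\ge c_1K/2\ge1$, and \eqref{eq:dimension} gives $Jq\le d/2$. So the construction of Section \ref{sec:lemmas} applies, with $n\ge d/2$. Define
\[
f_m(\omega)=\frac{L\lambda^2}{C_1}\,\tilde f_m(\omega/\lambda),\qquad \lambda=\frac{40C_1\epsilon}{L\eta^2}.
\]
By Lemma \ref{lem:regular}, each $f_m$ is $L$-smooth, $\|\nabla f_m\|=O(\epsilon\sqrt J)$, and $F(0)-\inf F=O(J\epsilon^2/L)$. For small $c_1$, the last two quantities are at most $\sqrt{L\Delta}$ and $\Delta$. Every input therefore gives an admissible instance. Since $h/M\ge1/5$,
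\begin{equation}\label{eq:scale}
\|\nabla F(\omega)\|\le\epsilon\quad\Longrightarrow\quad\|\nabla H(\omega/\lambda)\|\le\eta^2/8 .
\end{equation}

\emph{The adversary.}
Fix a correct protocol. We build its transcript one turn at a time, while maintaining
\begin{itemize}
\item a set $\cV_m$ of tables for each $m\in\cM_1\cup\cM_2$;
\item a rectangle $\cR$ of pairs $(A,A')$;
\item the set $P$ of path nodes chosen so far.
\end{itemize}
Every input in $\cR\times\prod_m\cV_m$ will generate the transcript built so far. Initially all inputs are allowed and $P=\emptyset$.

Give silence the weight $T/(T+1)$, and give each message of length $b\ge1$ the weight $4^{-b}/(T+1)$. These weights sum to at most $1$.

On a turn of $m\in\cM_1\cup\cM_2$, the possible actions partition $\cV_m$. Some action is taken by a fraction of $\cV_m$ that is at least its weight. We choose that action and keep only the corresponding part. On a turn of a worker in $\cM_3$ or $\cM_4$, the action depends only on $A$ or only on $A'$, so the actions partition $\cR$ into rectangles. We choose in the same way, measuring fractions with $\mu_P$. The actions of the remaining workers are determined by the transcript.

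Say that a set \emph{loses $\kappa$ bits} when its measure is multiplied by $2^{-\kappa}$. An upload of length $b$ causes a loss of at most $2b+\tau$ bits. All silences of one worker together cause a loss of at most $T\log_2(1+1/T)<2$ bits.

We proceed in $J$ phases. At the end of each phase, every set will lose at most $n+2$ further bits. Since $J,n\le d$, the choice of $D$ ensures throughout that
\begin{equation}\label{eq:budget}
\mu_P(\cR)\ge2^{-D},\qquad\text{and each }\cV_m\text{ has density at least }2^{-D}.
\end{equation}

\emph{Running phase $j$.}
At the start of the phase, $P=\{a_1,\dots,a_{j-1}\}$ and every $\cV_m$ is flat at $a_{j-1}$. This holds for $j=1$. We play turns until the cost incurred in the phase reaches $\gamma Md$ or the protocol ends, where $\gamma$ is a small constant. If the protocol has already ended, no turns are played. The cost of the phase is at most $\gamma Md+d$.

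For $m\in\cM_1\cup\cM_2$, let $\Gamma_m$ be the cost of its uploads in this phase, and let $\kappa_m$ be the number of bits that $\cV_m$ has lost in this phase. Then
\[
\min\{n,\kappa_m+5\}\le7+2\Gamma_m .
\]
Indeed, if one of these uploads reaches the cap in \eqref{eq:cost}, then $\Gamma_m\ge d\ge n$. Otherwise $\kappa_m\le2+2\Gamma_m$. Since $hn\ge Md/10$,
\begin{equation}\label{eq:average}
\frac1{2h}\sum_{m\in\cM_1\cup\cM_2}\min\Big\{1,\frac{\kappa_m+5}n\Big\}\le\frac7n+10\gamma+\frac{10}M=:\xi .
\end{equation}
Choose $\gamma$ small and $C$ large enough that $4\cdot10^6\sqrt\xi\le1/2$. Let $\pi_m$ be the map of Lemma \ref{lem:steer} for the current set $\cV_m$ at $a_{j-1}$, with $\cV^0$ the set at the start of the phase.

\emph{Choosing the next node.}
Draw a node $a$ uniformly from layer $j$, and independently draw $\sigma$ uniformly from $\{\pm1\}^n$. Put
\[
\zeta_m=\sigma\quad(m\in\cM_1),\qquad \zeta_m=\sigma\odot(2b_a-\mathbf 1)\quad(m\in\cM_2),
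\]
and let
\[
\cV_m'=\{v\in\cV_m:\ v(a_{j-1})=\pi_m(\zeta_m)\}.
\]
The average of the $\zeta_m$ is $\sigma\odot b_a$. For each single $m$, the vector $\zeta_m$ is uniform and independent of $a$. Hence $\cV_m'$ is independent of $a$. Passing to $\cV_m'$ loses at most $n+1$ bits, so $\cV_m'$ also satisfies \eqref{eq:budget}.

Consider four bad events.
\begin{enumerate}
\item The average of the $\pi_m(\zeta_m)$ is farther than $10^{-3}\sqrt n$ from $\sigma\odot b_a$. By Lemma \ref{lem:steer}, Jensen's inequality and \eqref{eq:average}, the expected squared distance is at most $4n\sqrt\xi$. By Markov's inequality, this event has probability at most $1/2$.
\item For some $m$, the node $a$ is an exception in Lemma \ref{lem:flat} for $\cV_m'$. By independence for each $m$ and a union bound, this has probability at most $2DM/N$.
\item The node $a$ is an exception in Lemma \ref{lem:plant} for $\cR$. This has probability at most $200D/N$.
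\item The protocol has ended, and $t_a(\hat\omega/\lambda)>0$ for one of its outputs $\hat\omega$. The outputs are determined by the transcript, which was fixed before the draw. By \eqref{eq:cones}, this has probability at most $T/N$.
\end{enumerate}
Since $T\le D$, the last three probabilities sum to at most $203MD/N<1/2$. Some pair $(a,\sigma)$ therefore avoids all four events.

Fix such a pair, set $a_j=a$ and $\sigma_j=\sigma$, and add $a_j$ to $P$. Replace each $\cV_m$ by a subset of $\cV_m'$ that is flat at $a_j$ and has at least half its size. Each $\cV_m$ has lost at most $n+2$ bits in this step, and $\cR$ at most one bit, as promised. Moreover, \eqref{eq:pointer} now holds at index $j$ for all remaining inputs. It continues to hold because the sets only shrink. This completes phase $j$.

\emph{Conclusion.}
After phase $J$, use \eqref{eq:budget} to choose tables $v_m\in\cV_m$ and a pair $(A,A')\in\cR$ in the support of $\mu_P$. This input generates the constructed transcript and has the path $a_1,\dots,a_J$.

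Suppose that the protocol had ended by the time $a_J$ was chosen. Since the fourth event was avoided, every output would satisfy $t_{a_J}(\hat\omega/\lambda)\le0$. By Lemma \ref{lem:stationary} and \eqref{eq:scale}, no output would be $\epsilon$-stationary, contradicting correctness.

Hence every phase reached cost $\gamma Md$. The total cost is at least $\gamma JMd\ge\frac12\gamma c_1MdK$. The bound on uploads follows because each upload costs at most $\min\{B+\tau,d\}$. \hfill$\blacksquare$

\subsection{Proof of Theorem \ref{thm:upper}}
Rounding changes the gradient of worker $m$ by at most $\theta_m$. After the uploads of iteration $t$, we thus have $\|\nabla f_m(\omega^t)-g_m\|\le2\theta_m$ for all $m$. By \eqref{eq:theta}, the average of the $\theta_m$ is at most $\epsilon/8$, so $\|g-\nabla F(\omega^t)\|\le\epsilon/4$. In particular, the output is $\epsilon$-stationary.

If the algorithm does not stop, then $\ip{\nabla F(\omega^t)}{g/\|g\|}\ge\epsilon/2$, and smoothness gives
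\[
F(\omega^{t+1})\le F(\omega^t)-\frac{\epsilon^2}{4L}+\frac{\epsilon^2}{8L}.
\]
Hence there are at most $8K$ steps, and their total length is at most $4\Delta/\epsilon$.

A worker $m\le r$ makes at most $8K$ uploads after its first. Between two consecutive uploads of a worker $m>r$, its gradient changes by more than $\theta_m$, so the iterate travels more than $\theta_m/L_m$. The total number of uploads is therefore at most
\[
M+8Kr+\frac{4\Delta}\epsilon\sum_{m>r}\frac{L_m}{\theta_m}
=M+\frac{\Delta}{\epsilon^2}\Big(8rL+\frac{64}M\Big(\sum_{m>r}\sqrt{L_m}\Big)^2\Big)
\le M+\frac{64\Psi\Delta}{\epsilon^2}.
\]

An integer vector $x$ with $\|x\|\le\rho\sqrt d$ can be encoded in $O(\sum_i\log(2+|x_i|))=O(d\log(2+\rho))$ bits, by concavity. If all $L_m=L$, then $\theta_m\ge\epsilon/16$. The first uploaded vector has norm at most $G+\theta_m$, and every later one has norm at most $3\theta_m+\epsilon/2\le11\theta_m$. Dividing by the grid width $2\theta_m/\sqrt d$ gives the stated lengths. \hfill$\blacksquare$

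\subsection{Proof of Theorem \ref{thm:profile}}
Let $m_0=\lceil C\rceil$, where we may assume $C\ge3$. Define
\[
\psi_r=\min\{rL,\ r^2L_r/M\},\qquad \psi=\max_{m_0\le r\le M}\psi_r ,
\]
and let $r$ attain the maximum.

Give the workers $m>r$ the zero function. Their actions are then determined by the transcript and can be omitted. What remains is a correct protocol for $r$ workers with parameters
\[
L'=\min\{L_r,\ ML/r\},\qquad\Delta'=M\Delta/r,\qquad\epsilon'=M\epsilon/r .
\]
Indeed, each instance of this smaller problem gives an admissible instance of the original one, since $F$ is $rL'/M$-smooth and $rL'/M\le L$.

Put $K'=L'\Delta'/\epsilon'^2$. Then $K'\le K$, $rK'=\psi\Delta/\epsilon^2$, and $\sqrt{L'\Delta'}\le G$. If $K'\ge C$, Theorem \ref{thm:lower} gives an instance of cost at least $crdK'$. Otherwise $rdK'\le CMd$. In both cases, for a constant $c_2\le1/m_0$, some instance has
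\begin{equation}\label{eq:weak}
\mathrm{cost}+Md\ge c_2\,d\,\psi\Delta/\epsilon^2 .
\end{equation}

It remains to compare $\psi$ with $\Psi$. Let $r^*$ be the largest $m\ge m_0$ with $mL_m\ge ML$, or $m_0$ if there is none. Then $r^*L\le m_0L+\psi$. For $m>r^*$ we have $m^2L_m/M=\psi_m\le\psi$, so
\[
\sum_{m>r^*}\sqrt{L_m}\le\sqrt{M\psi}\sum_{m=2}^M\frac1m\le\sqrt{M\psi}\,\ln M .
\]
By \eqref{eq:psi}, $\Psi\le m_0L+2\psi\ln^2M$. Hence $\psi\ge\Psi/(2\ln^2M)-m_0L$. Substituting this into \eqref{eq:weak} proves the theorem with $c'=c_2/2$. \hfill$\blacksquare$

\subsection{Proof of Proposition \ref{prop:random}}
Let $\hat g_m(\omega)$ be $\nabla f_m(\omega)$ rounded to the grid $(\epsilon/(2\sqrt d))\mathbb Z^d$, with error at most $\epsilon/4$. Take $T=\lceil16K\rceil$ steps of length $\lambda=\epsilon/(2L)$ in the direction opposite to an estimate $g^t$, using any fixed direction if $g^t=0$.

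Let $R=\lceil\sqrt M\rceil$. When $R$ divides $t$, all workers upload, and $g^t=\frac1M\sum_m\hat g_m(\omega^t)$. Otherwise, sample $256R$ workers uniformly with replacement, and add to $g^{t-1}$ the average of their differences $\hat g_m(\omega^t)-\hat g_m(\omega^{t-1})$. This takes at most $M\lceil T/R\rceil+256RT=O(M+\sqrt MK)$ uploads, each of finite length.

Each difference has norm at most $\epsilon$. The sampling errors since the last full round are martingale differences with total variance at most $\epsilon^2/256$. Hence $\E\|g^t-\nabla F(\omega^t)\|\le5\epsilon/16$. Smoothness gives
\[
F(\omega^{t+1})\le F(\omega^t)-\lambda\|\nabla F(\omega^t)\|+2\lambda\|g^t-\nabla F(\omega^t)\|+L\lambda^2/2 .
\]
Summing over $t$, we obtain
\[
\frac1T\sum_{t<T}\E\|\nabla F(\omega^t)\|\le\frac\epsilon8+\frac{5\epsilon}8+\frac\epsilon4=\epsilon .
\]
Run the method with $\epsilon/3$ in place of $\epsilon$, output a uniformly random iterate, and apply Markov's inequality. \hfill$\blacksquare$

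\section{Conclusion}
For equally smooth workers in high dimension, the deterministic uplink complexity of smooth nonconvex optimization is $\Theta(MdL\Delta/\epsilon^2)$. No deterministic combination of sparsification, skipping, error feedback and local computation improves on quantized gradient descent by more than a constant factor in the worst case. For unequal workers, lazy aggregation with square-root thresholds obtains nearly all of the available saving. Further guaranteed savings require randomness or additional structure.

Our results leave open the convex case, dimensions much smaller than $L\Delta/\epsilon^2$, and the factor $\log^2M$ between Theorems \ref{thm:upper} and \ref{thm:profile}.

\end{document}
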